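# The price of limited-range communication in minimum time rendezvous

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much time a robotic network must lose, compared with the centralized optimum, when it achieves rendezvous with limited-range communication. We consider at most $n$ first order agents in $\mathbb R^d$ and a fixed ratio between input bound and communication range. For cube-shaped inputs and neighborhoods, the best approximation factor is $\Theta(\min\{\log n,d^{1/3}\})$. For Euclidean balls it is $\min\{\sqrt{\log n},d^{1/4}\}$, up to constants and an iterated logarithm. The upper bounds are attained by deterministic laws built on minimal enclosing shapes. The lower bounds hold for every law, even with unlimited memory, global coordinates and shared randomness. Moreover, we determine how slow the agents must be for an absolute constant factor to be possible.

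## I. Introduction

In a robotic network, motion and communication depend on each other. An agent needs information to decide where to go, and where it goes decides what it can learn. An optimal control problem for such a network therefore has two values, one with the communication constraint and one without it. We study their ratio.

We concentrate on the minimum time rendezvous problem of Notarstefano and Bullo [1]. Its centralized solution sends every agent to the center of the minimal enclosing ball or orthotope of the initial positions. The laws in [1] compute this center by consensus and approach the optimum when the input bound tends to zero with $n$ fixed. Their orthotope law also has the optimal order of worst-case time in $n$. These results leave open what the best law can guarantee on every configuration, relative to the optimum for that configuration.

The circumcenter algorithm goes back to Ando et al. [2], and its complexity was studied in [3], [4]. Castenow et al. [5] proved a dimension-free bound that is quadratic in the diameter of the configuration. They matched it for laws that keep each agent in the convex hull of its neighborhood. In the plane, linear time is known with a shared axis and a sensing range larger than the connectivity range [6], and for uniformly random positions [7]. The consensus method of [1] was extended to abstract optimization in [8]. To our knowledge, no earlier lower bound excludes a constant factor for general dynamic laws.

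Our main result gives the optimal factor in terms of $n$ and $d$. It is sharp up to constants for the cube, and up to an iterated logarithm for the ball. The factor grows with $n$ until it saturates at $d^{1/3}$ and $d^{1/4}$, respectively. Thus the cube, whose enclosing shape is the easier one to compute, has the larger price of communication.

Our laws contract the network until the agents form large teams. Each team then sends its members to different meeting points, chosen so that every two teams share one. For the lower bound we place the agents on a random curve that oscillates at many scales. Agents that are far apart along the curve can meet early only by moving in directions that they do not yet know.

Section II sets up the model and Section III states the results. Section IV contains the team formation algorithms, and Section V combines them into a control and communication law. Section VI proves the lower bounds, and Section VII lists what remains open.

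## II. Preliminary developments

### A. Notation

The letters $c,C$ denote positive absolute constants whose values may change. The function $\log$ has base 2. We let $\log^*x$ be the number of logarithms needed to bring $x$ down to at most 1, with the convention $\log^*x\ge1$.

In the *ball case* we set $\|\cdot\|=\|\cdot\|_2$ and $\alpha=1/2$. In the *cube case* we set $\|\cdot\|=\|\cdot\|_\infty$ and $\alpha=1$. In both cases, a vector $u$ supported on $j$ coordinates satisfies
$$\|u\|\le j^{1-\alpha}\|u\|_\infty,\qquad \|u\|_2\le j^{\alpha-1/2}\|u\|,\qquad \|u\|_1\le j^{\alpha}\|u\|.\tag{1}$$

### B. The network model

We use the synchronous model of [1], with the same norm for inputs and communication. We scale lengths so that $r_{\rm cmm}=1$ and assume $\varepsilon=r_{\rm ctr}\in(0,1]$. Two agents are *neighbors* when their distance is at most 1. In each round, every agent exchanges messages with its neighbors, updates its logic variables, and moves according to
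$$p^{[a]}(t+1)=p^{[a]}(t)+u^{[a]}(t),\qquad \|u^{[a]}(t)\|\le\varepsilon .$$

There are at most $n$ agents, $n\ge2$, with distinct identifiers in $\{1,\dots,n\}$. The initial communication graph is connected. Each agent knows $n,d,\varepsilon$, its identifier, the time, and its position in a common frame. Messages, memory and computation are unrestricted, and the maps defining a law are measurable. A *randomized* law may also read a random seed shared by all agents.

### C. Rendezvous time and competitive ratio

Let $T$ be the first time from which all agents occupy the same position. Let $R$ be the radius of a smallest $\|\cdot\|$-ball containing the initial positions. The centralized minimum time is
$$T^*=\lceil R/\varepsilon\rceil,$$
since a point can be reached by all agents in $t$ rounds exactly when it is within $\varepsilon t$ of each of them.

**Definition II.1 (Competitive ratio).** We set
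$$\mathrm{CR}(n,d,\varepsilon)=\inf_{\text{laws}}\ \sup\ \frac{\mathbb E[T]}{T^*},$$
where the supremum is over connected initial configurations of at most $n$ agents with $R>0$. □

## III. Centralized versus distributed minimum time rendezvous

In the next two theorems, the upper bounds are attained by deterministic laws and the lower bounds hold for randomized laws.

**Theorem III.1 (Optimal factor).** Let $\kappa=\min\{\log n,\ d^{1/(2\alpha+1)}\}$. The following statements hold.

(i) In the ball case, where $\sqrt\kappa=\min\{\sqrt{\log n},d^{1/4}\}$,
$$c\,\varepsilon\sqrt\kappa\ \le\ \mathrm{CR}(n,d,\varepsilon)\ \le\ C\sqrt\kappa\,\log^*\kappa .$$

(ii) In the cube case, where $\kappa=\min\{\log n,d^{1/3}\}$,
$$c\,\varepsilon\kappa\ \le\ \mathrm{CR}(n,d,\varepsilon)\ \le\ C\kappa .\qquad\square$$

These lower bounds weaken as $\varepsilon\to0$. The second theorem shows that the loss persists until $\varepsilon$ is polynomially small in $n$ or exponentially small in $d$.

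**Theorem III.2 (Slow agents).** Let $\lambda=\log(2/\varepsilon)$. In both cases:

(i) $\mathrm{CR}(n,d,\varepsilon)\ge c\,\min\{(\log n)/\lambda,\ (d/\lambda)^{1/4}\}^{\alpha}$;

(ii) if $1/\varepsilon\ge\min\{n,2^{Cd}\}$, then $\mathrm{CR}(n,d,\varepsilon)\le C$. □

**Remark III.3.** There is no conflict with the constant factor statement in [1], which concerns the worst-case time $\Theta(n/r_{\rm ctr})$. Definition II.1 compares the two times on the same configuration. □

## IV. Distributed team formation with enclosing orthotopes and balls

In this section $\varepsilon=1$ and $R>1/2$, and the agents know an integer $\rho\ge R$.

The *record* of an agent consists of its identifier, its initial position and the identifiers of its initial neighbors. Agents always forward all the records they know. *Flooding* means doing so without moving.

We say that the agents form *$M$-teams* if they are partitioned into teams such that:

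- the members of each team are at a common point, its *hub*;
- any two hubs are within distance $2\rho$;
- either there is only one team, or every team has at least $M$ members.

### A. Contraction with orthotopes

We first describe the *ShrinkMEO* algorithm, a discounted version of *FloodMEO* from [1].

> *[Informal description]* The agents flood the sides of the enclosing orthotope, but each hop pulls the sides inward by $1/2$. Each agent then moves to the center of the orthotope it has obtained.

Formally, one *phase* acts on each coordinate as follows. With $\operatorname{dist}$ the hop distance in the current graph, agent $a$ computes
$$U_a=\max_b\{p^{[b]}-\tfrac12\operatorname{dist}(a,b)\},\qquad L_a=\min_b\{p^{[b]}+\tfrac12\operatorname{dist}(a,b)\},$$
and moves to $(U_a+L_a)/2$.

**Lemma IV.1.** In the cube case a phase takes $O(\rho)$ rounds. After $j$ phases, agents that were initially within $2^j$ hops are neighbors.

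*Proof.* We have $\min_b p^{[b]}\le L_a\le U_a\le\max_b p^{[b]}$, so the agents stay in the initial enclosing orthotope. Its sides are at most $2\rho$. Hence only agents within $4\rho$ hops affect $U_a$ and $L_a$, and each move has length at most $2\rho$.

Both $U$ and $L$ differ by at most $1/2$ between neighbors. Thus every edge has length at most $1/2$ after the phase, and agents two hops apart become neighbors. ∎

To turn this knowledge into teams, divide $\mathbb R^d$ into half-open cubes of side $1/d$. A *cell* is the set of agents starting in one such cube, if nonempty. The agents of a cell are mutual neighbors. Two cells are adjacent in the *cell graph* if they contain initial neighbors. This graph is connected, and it has at least two vertices because $R>1/2$. While the agents are at their initial positions, a communication round on it takes $O(1)$ rounds.

The next lemma uses the ruling set construction of [9].

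**Lemma IV.2.** For each $M$ there is $D(M)=O(Md\log(2dM))$ with the following property. If every agent knows the records within $D(M)$ initial hops, then each can select an initial position such that moving to the selected positions produces $M$-teams.

*Proof.* Label each cell by its integer coordinates modulo $2M(d+1)+1$. Distinct cells within $2M$ hops get distinct labels, of $b=O(d\log(2dM))$ bits.

Start with all cells alive and process the bits in order. A live cell with bit 1 dies if some live cell with bit 0 is within $2M$ hops. At the end, the survivors are more than $2M$ hops apart, and every cell is within $2Mb$ hops of a survivor.

Each cell joins a nearest survivor, and its agents select the initial position of that survivor's lowest-numbered agent. This choice depends only on the cells within $4Mb$ hops. Each survivor receives all cells within $M$ hops of it. These number at least $M$ or form the whole graph. ∎

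### B. Contraction with balls

For the rest of this section we are in the ball case, and $z$ is the center of the initial minimal enclosing ball. The following step satisfies the connectivity constraint of [2].

**Lemma IV.3 (Half step).** Let $P$ be a finite set of points within distance $\Delta$ of a point $y\in P$. Let its minimal enclosing ball have center $y_c$ and radius $r$, and put $y^+=(y+y_c)/2$. Then:

(i) $\|y^+-(y+y')/2\|\le\Delta/2$ for all $y'\in P$;

(ii) $\|y^+-z\|^2\le\max_{y'\in P}\|y'-z\|^2-r^2/2$.

*Proof.* The left side of (i) equals $\|y_c-y'\|/2\le r/2\le\Delta/2$. For (ii), write $y_c$ as a convex combination $\sum_j\mu_jy_j$ of points of $P$ on the boundary of the ball. Then
$$\sum_j\mu_j\|y_j-z\|^2=r^2+\|y_c-z\|^2,$$
and (ii) follows by convexity of the squared norm. ∎

For small radii we use the quadratic bound of [5], which we prove in the form needed here.

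**Lemma IV.4.** All agents can learn all records in $O(\rho^2)$ rounds.

*Proof.* Repeat the following cycle of $O(1)$ rounds.

1. Flood for two rounds.
2. An agent whose neighbors are all within $1/3$ moves to the position of a neighbor that has an edge longer than $1/3$, if there is one.
3. Every agent takes the half step for the set consisting of itself and its neighbors.

In either move, both ends of an edge finish within $1/2$ of its former midpoint. So no edge is lost.

Suppose that at the start of a cycle no agent is adjacent to all the others. Then every agent is the first vertex of a two-edge path whose ends are more than 1 apart. Hence it has an edge longer than $1/3$, or one of its neighbors does. The ends of such edges do not move in step 2, so after that step every agent has such an edge. By Lemma IV.3(ii), step 3 decreases $\max_a\|p^{[a]}-z\|^2$ by at least $1/72$, and step 2 does not increase it.

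Therefore one of the first $72\rho^2+1$ cycles starts with an agent adjacent to all the others. Step 1 of that cycle distributes all records. ∎

For larger radii we let edges stretch beyond the communication range and maintain them by visits. An agent can visit only a few neighbors, so we first need a sparse graph. The next lemma combines degree peeling [10] with deterministic symmetry breaking [11].

**Lemma IV.5.** Consider a graph with distinct vertex labels in $\{1,\dots,Q\}$ and no isolated vertices, and let $k\ge1$.

(i) If the graph is connected, then in $O(k)$ rounds each vertex can choose at most three incident edges, which it *owns*, such that every component of the graph of owned edges has at least $2^k$ vertices or contains all vertices.

(ii) In $O(\log^*Q)$ rounds the vertices can be partitioned into connected groups, each with at least two vertices and radius at most 2 about a designated center.

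*Proof.* (i) Order the edges by their labels, and delete every edge that is the largest on some cycle of length at most $2k$. The remaining graph contains the minimum spanning tree and has no such cycle. We work in this graph.

Let $V_0$ be the vertex set. For $j<k$, let $V_{j+1}$ consist of the vertices of $V_j$ with at least three neighbors in $V_j$. The *rank* of a vertex is the largest $j\le k$ such that it lies in $V_j$. Each vertex owns the edges to its three highest-ranked neighbors, or all its edges if it has fewer.

A vertex of rank $j<k$ has at most two neighbors of rank at least $j$, and owns the edges to them. So an unowned edge has two ends of rank $k$. In particular, a component that is not the whole graph contains a vertex of rank $k$.

A vertex of rank $j\ge1$ owns three edges to vertices of rank at least $j-1$. Thus at least $2^k$ non-backtracking walks of length $k$ along owned edges leave a vertex of rank $k$. Their ends are distinct, because there is no cycle of length at most $2k$.

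(ii) Each vertex points to its neighbor with the smallest label. After mutual pointers are identified, the pointers form a rooted forest. It can be 3-colored in $O(\log^*Q)$ rounds [11].

For each color in turn, unmatched vertices propose to their parents, and each unmatched parent accepts one proposal. This gives a maximal matching of the forest. Every unmatched vertex joins the pair containing the vertex to which it points. Either member of the pair serves as center. ∎

We can now describe the *MergeMEB* algorithm. Its merging follows the pattern of distributed spanning tree algorithms [12].

> *[Informal description]* The agents move in clusters. A cluster with a distant neighbor moves halfway to a circumcenter and increases a counter that measures this progress. A cluster whose counter is behind copies the position of a neighbor that is ahead. The remaining clusters merge.

Formally, give the cells distinct labels in $\{1,\dots,Q\}$, assume $\rho\ge\sqrt k$, and put $\Delta=15\rho/\sqrt k\ge15$. Apply Lemma IV.5(i) to the cell graph. A *cluster* is a set of cells gathered at a hub. Two clusters are *linked* if an owned edge joins them, and the link is *long* if their hubs are more than $\Delta/5$ apart.

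| | |
|---|---|
| **Name** | *MergeMEB* |
| **Goal** | Form $2^k$-teams. |
| **Logic state** | Cluster $A$ stores its hub $y_A$, a counter $v_A$, and the hubs of linked clusters. |
| **Initialization** | Group the cells by Lemma IV.5(ii), using owned edges. Each group gathers at the initial position of an agent of its center, and sets $v_A=0$. |

In each *step*, all clusters execute the following, using the values from the start of the step.

1. If $A$ has a long link, its new hub is the half step from $y_A$ for the set of its own and linked hubs. It adds 1 to $v_A$.
2. Otherwise, if a linked cluster has a larger counter, $A$ takes that cluster's hub and adds 1 to $v_A$.
3. Clusters covered by 1 or 2 are *active*, and the others are *passive*. Lemma IV.5(ii) is applied to the non-isolated vertices of the graph of passive clusters. Each group merges, taking the hub and counter of its center.
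4. The clusters announce their new hubs along their links, and then move.

**Theorem IV.6 (Correct team formation).** After $9k$ steps of *MergeMEB*, the clusters are $2^k$-teams. The total number of rounds is $O(\rho\sqrt k\,\log^*Q)$.

*Proof.* Put $\eta=\Delta^2/400$. We first prove three invariants:

(a) linked hubs are within $\Delta$ of each other;

(b) linked counters differ by at most 1;

(c) $\|y_A-z\|^2\le R^2-\eta v_A$.

Initially, the centers of linked groups are at most five cell hops apart, and agents of adjacent cells are within distance 3. So (a) holds, and (b) and (c) are clear.

To preserve (a), it suffices that each new hub lie within $\Delta/2$ of the midpoint of each of its old links. In case 1 this is Lemma IV.3(i). Any other cluster has links of length at most $\Delta/5$ and moves by at most $2\Delta/5$, which gives the bound $\Delta/10+2\Delta/5=\Delta/2$.

If two linked counters differ, the smaller one increases. Linked passive clusters therefore have equal counters, and only equal counters are merged. This preserves (b).

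Copying and merging preserve (c). In case 1 the enclosing radius exceeds $\Delta/10$, and all linked counters are at least $v_A-1$. By Lemma IV.3(ii), the new squared distance to $z$ is at most $R^2-\eta(v_A-1)-2\eta$, as required.

Next we measure progress. A cluster with a link is active or merges at least once in any three consecutive steps. Indeed, if $A$ does neither in two consecutive steps, then any cluster linked to it is active in both. By (b), that cluster's counter then exceeds $v_A$, so $A$ is active in the third step.

Let $|A|$ be the number of cells in $A$. Since only equal counters are merged, the minimum of $v_A+\log|A|$ over clusters with a link grows by at least 1 every three steps. By (c), $v_A\le R^2/\eta<2k$. After $9k$ steps, each cluster therefore has at least $2^k$ cells or is a whole component of the graph of owned edges. Lemma IV.5(i) and (c) show that the clusters are $2^k$-teams.

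It remains to implement communication along links. Every cluster has at least two cells. One cell stays at the hub while each of the others makes a round trip for each link given by an edge it owns. Then that cell makes its own trips while the others stay. Every visitor finds a host, so all linked clusters exchange messages. By (a), this takes $O(\Delta)$ rounds.

A step needs $O(\log^*Q)$ such exchanges, and initialization takes $O(k+\log^*Q)$ rounds. The total is $O(k\Delta\log^*Q)$. ∎

## V. A near-optimal control and communication law

The teams must now find each other. Here is the resulting *team-and-meet* law.

> *[Informal description]* The agents guess $R$ and form teams. Each team sends one member to each meeting point associated with its hub, and then reassembles. If the collected records confirm the guess, the agents move to the centralized rendezvous point. Otherwise they return to their initial positions and double the guess.

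### A. Meeting points

The next lemma is a form of locality-sensitive hashing without false negatives; compare [13]. The proof uses correlated sampling [14] and, for the cube, the product density used in [15].

**Lemma V.1.** For each integer $K\ge10$ there are maps $g_1,\dots,g_M:\mathbb R^d\to\mathbb R^d$, with
$$\log M\le C\big(d/K^2+\log(dK)\big),$$
such that $\|g_j(x)-x\|\le K+1$ for all $j$ and $x$, and such that $\|x-x'\|\le2$ implies $g_j(x)=g_j(x')$ for some $j$.

*Proof.* We first find a bounded probability density $f$, supported in the ball of radius $K$, such that
$$\int\min\{f(y),f(y-u)\}\,dy\ \ge\ \theta:=\frac{e^{-Cd/K^2}}{2d}\qquad\text{for }\|u\|\le3.\tag{2}$$

In the ball case take $f$ uniform. The intersection of the two balls contains a double cone with base radius $(K^2-9/4)^{1/2}$ and heights $K-3/2$. Comparing this with the cylinder circumscribed about the ball gives the lower bound $(1-9/(4K^2))^{d/2}/(2d)$.

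In the cube case take $f(y)=\prod_i\phi(y_i)^2$, where $\phi(s)=K^{-1/2}\cos(\pi s/(2K))$ on $[-K,K]$ and $\phi=0$ elsewhere. Since $\|\phi\|_{L^2}=1$ and $\|\phi'\|_{L^2}=\pi/(2K)$,
$$\int\phi(s)\phi(s-u_i)\,ds=1-\tfrac12\|\phi-\phi(\cdot-u_i)\|_{L^2}^2\ge1-12/K^2 .$$
For two densities, the Cauchy–Schwarz inequality gives $(\int\sqrt{f_1f_2})^2\le2\int\min\{f_1,f_2\}$. So the integral in (2) is at least $\frac12(1-12/K^2)^{2d}$.

Now round each $x$ to a nearest point $\bar x$ of $d^{-1}\mathbb Z^d$, with error at most $1/2$. On the torus $(\mathbb R/P\mathbb Z)^d$, with $P=2K+4$, draw independent uniform points $y_1,y_2,\dots$, together with independent uniform numbers $s_i\in[0,\sup f]$. Take the first $i$ with $s_i<f(y_i-\bar x)$, and let $g(x)$ be the unique lift of $y_i$ within distance $K$ of $\bar x$.

If $\|x-x'\|\le2$, then $\|\bar x-\bar x'\|\le3$. The probability that $x$ and $x'$ select the same index is the integral of the minimum of their two densities divided by the integral of the maximum. This is at least $\theta/2$. When it happens the lifts agree, because $2K+3<P$.

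There are at most $(Pd)^{2d}$ pairs of rounded points on the torus. By a union bound, $M=\lceil(4d\ln(Pd)+1)/\theta\rceil$ independent copies of $g$ serve all the required pairs with positive probability. ∎

Suppose that the agents form $M$-teams. A team with hub $y$ and at least $M$ members sends its $j$th member to $\rho g_j(y/\rho)$, for each $j\le M$. These members communicate at a fixed common round and return. Every two teams meet, so all agents learn all records in $O(K\rho)$ rounds. We call this the *meeting stage*.

### B. Time complexity of the law

*Proof of the upper bounds in Theorem III.1.* First let $\varepsilon=1$ and $1/2<R\le\rho$. We define an *attempt* after which all agents know all records.

Suppose that $\kappa=\log n$, and put $k=\lceil\log n\rceil$.

- In the cube case, run $k$ phases of *ShrinkMEO* and exchange records.
- In the ball case, use Lemma IV.4 if $\rho<\sqrt k$. Otherwise run *MergeMEB*, labeling each cell by its smallest identifier. Since $2^k\ge n$, one team results.

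Suppose instead that $\kappa=d^{1/(2\alpha+1)}$. Take $K=\lceil10\kappa^\alpha\rceil$, let $M$ be given by Lemma V.1, and put $k=\lceil\log M\rceil$ and $D=D(M)$. Since $d/K^2\le\kappa$ and $\log d=O(\kappa)$, both $k$ and $\log D$ are $O(\kappa)$.

- In the cube case, run $\lceil\log D\rceil$ phases of *ShrinkMEO*, exchange records, and apply Lemma IV.2.
- In the ball case with $\rho<\sqrt k$, use Lemma IV.4, which completes the attempt.
- In the ball case with $\sqrt k\le\rho\le D$, run *MergeMEB*. Label the cells by their integer coordinates modulo $2d\rho+2$. These labels are distinct, and $\log^*Q=O(\log^*\kappa)$.
- In the remaining ball case, flood for $D<\rho$ rounds and apply Lemma IV.2.

Once teams are formed, run the meeting stage. In every case the attempt lasts $O(F\rho)$ rounds, where $F=\kappa$ for the cube and $F=\sqrt\kappa\log^*\kappa$ for the ball. Each of its parts is padded to a duration fixed in advance.

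We now remove the assumptions on $\rho$ and $\varepsilon$. An agent *accepts* $\rho$ if its set of records is closed under initial adjacency and has enclosing radius at most $\rho$. By connectivity, acceptance implies that it knows all records and that $R\le\rho$.

The agents begin by flooding for two rounds and testing $\rho=1/2$. If $R\le1/2$, the graph is complete and all accept. Otherwise they make attempts with $\rho=1,2,4,\dots$, retracing their moves after each one. An agent stays still if a wrong guess makes its instruction undefined or infeasible.

All agents accept simultaneously, at the first guess $\rho\ge R$. They then move to the center of the minimal enclosing ball or orthotope. Each round of an attempt is simulated by $\lceil1/\varepsilon\rceil$ actual rounds.

If $R\le1/2$, then $T\le2+T^*\le3T^*$. Otherwise the last guess is at most $2R$, and summing over the guesses gives $T=O(FR/\varepsilon)=O(FT^*)$. ∎

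*Proof of Theorem III.2(ii).* The initial test again handles $R\le1/2$, so assume $R>1/2$. Then $T^*\ge1/(2\varepsilon)$.

If $1/\varepsilon\ge n$, flood for $n$ rounds and move to the center. Otherwise take $K=10$, so that $D(M)\le2^{Cd}\le1/\varepsilon$. Let each attempt consist of $D(M)$ actual rounds of flooding, Lemma IV.2 and the meeting stage. It lasts $O(\rho/\varepsilon)$ rounds, and doubling finishes the proof. ∎

**Remark V.2.** For every $\varepsilon$, the last law satisfies $T\le CT^*+2^{Cd}$. A dimension-dependent loss can therefore occur only on configurations of radius at most exponential in $d$. □

## VI. Lower bounds for arbitrary control and communication laws

Fix a law and a value of its random seed. As in Nemirovski's bound for parallel convex optimization [16], we use directions that a small number of trials cannot guess. Here the agents are numerous enough that some of them may guess the direction of any one scale. For the sharp exponents we must therefore treat all scales together.

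### A. A random configuration

Let $k,\tau\ge1$ be integers, and set
$$B=16\tau,\qquad \ell_h=32B^h,\qquad N=\ell_{k+1}+2,\qquad m=\lfloor d/k\rfloor,\qquad \sigma=128m^{\alpha-1}.$$
Choose disjoint sets $J_1,\dots,J_k$ of $m$ coordinates each. For $1\le h\le k$ and $i\in\mathbb Z$, let $\xi_{h,i}$ have independent uniform signs on $J_h$ and zeros elsewhere. Let $X_h$ be the piecewise linear function with nodes $X_h(i\ell_h)=\xi_{h,i}$.

Agent $a\in\{1,\dots,N\}$ starts at
$$x(a)=o+\sigma\sum_{h=1}^kX_h(a),$$
where $o$ is independent and uniform on a large cube $[-\Lambda,\Lambda]^d$. By (1),
$$\|x(a)-o\|\le128k^{1-\alpha},\qquad \|x(a+1)-x(a)\|\le\sum_h256/\ell_h\le1.\tag{3}$$
Thus the configuration is connected and $T^*\le129k^{1-\alpha}/\varepsilon$.

For an agent $s$ and a scale $h$, put $i=\lfloor s/\ell_h\rfloor$. Define $w_h(s)$ to equal the common sign on the coordinates of $J_h$ where $\xi_{h,i-1},\dots,\xi_{h,i+2}$ all agree, and zero elsewhere. For $H\subset\{1,\dots,k\}$, put $w_H(s)=\sum_{h\in H}w_h(s)$ and $J_H=\bigcup_{h\in H}J_h$.

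For an interval $W$ of agents, the *$W$-run* is the evolution in which only those agents are present. We consider all runs up to time $k\tau+1$. We call a point:

- *near* for $(s,H)$ if it is a position in a $W$-run with $W\subset[s-\ell_h,s+\ell_h]$ for all $h\in H$;
- *far* for $(s,H)$ if it is $o$, or a position in a $W$-run with $|a-s|\ge3\ell_h$ for all $a\in W$ and $h\in H$.

**Lemma VI.1 (Hidden directions).** Suppose that $k^2\log B\le cd$ and that $\Lambda$ is large enough. Put $\Gamma=C\sqrt{k\log B}$. With probability at least $1/2$, the following hold for all $s,h,H$:

(i) $\langle x(s)-o,w_h(s)\rangle\ge8m^\alpha$;

(ii) if $y,y'$ are both near or both far for $(s,H)$, then
$$|\langle y-y',w_H(s)\rangle|\le\Gamma\,\|(y-y')|_{J_H}\|_2 .$$

*Proof.* The inner product in (i) is $\sigma$ times a binomial variable of mean $m/8$. This variable is below $m/16$ with probability at most $e^{-m/64}$. There are $kN\le B^{Ck}$ choices of $(s,h)$, so (i) fails with probability at most $1/4$.

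For (ii), fix $s$ and $H$. Fix also, for each of $y$ and $y'$, either the choice $o$ or a run, an agent and a time. There are at most $B^{Ck}$ choices in total. Condition on the support of $w=w_H(s)$ and on all signs other than the common signs recorded in $w$. The nonzero entries of $w$ are then independent uniform signs.

In the far case, $y-y'$ does not depend on $w$. By Hoeffding's inequality, the bound fails with probability at most $2e^{-\Gamma^2/2}$.

In the near case, the initial positions in both runs depend on $(o,w)$ only through $o+\sigma w$. The distributions of $(o+\sigma w,w)$ and $(o,w)$ differ in total variation by at most $d\sigma/\Lambda$. So the bound fails with probability at most $2e^{-\Gamma^2/2}+d\sigma/\Lambda$.

A union bound shows that (ii) fails with probability at most $1/4$. ∎

### B. Propagation of information

An agent can learn something from a meeting that does not take place. To account for this, we measure dependence by comparing runs.

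The *history* of an agent at time $t$ consists of its positions and logic states up to time $t$, and its sets of neighbors in earlier rounds. A *situation* is a triple $e=(W,a,t)$ with $a\in W$. We write $a(e)$ for its agent and $p(e)$ for that agent's position at time $t$ in the $W$-run.

The *range* $r(e)$ is the least integer $r\ge0$ such that $a$ has the same history at time $t$ in every $W'$-run with
$$W'\cap[a-r,a+r]=W\cap[a-r,a+r].$$
We call this intersection, for $r=r(e)$, the *window* of $e$. Note that $p(e)$ is a position in the run on its window.

Ranges vanish at time 0 and do not decrease with time. If all $N$ agents coincide at time $T$, then agent 1 has range $N-1$ at time $T+1$ in the full run, since deleting agent $N$ changes its history.

For a situation $e$ at time $t+1$, let $\Pi(e)$ be the set of all situations $e'$ at time $t$, in any run, with $\|p(e')-p(e)\|\le2$.

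**Lemma VI.2.** We have $r(e)\le\max_{e'\in\Pi(e)}\big(|a(e')-a(e)|+r(e')\big)$.

*Proof.* Let $e=(W,a,t+1)$, let $r$ be the maximum, and let $W'$ agree with $W$ on $[a-r,a+r]$. Suppose that an agent is within distance 2 of $p(e)$ at time $t$ in either run. By the definition of $r$, it is present with the same history in the other run.

This applies first to $a$, and then to each neighbor of $a$ in either run. So $a$ has the same neighbors and receives the same messages in both runs. ∎

### C. Proofs of the lower bounds

*Proof of the lower bounds in Theorem III.1.* Take $\tau=1$ and $k=\lfloor c_0\kappa\rfloor$, where $c_0$ is a small absolute constant. If $k=0$, the claim follows from $\mathrm{CR}\ge1$. Otherwise $N\le n$ and Lemma VI.1 applies. Assume its conclusions, and suppose that all agents coincide at a time $T\le k/2$.

*Step 1: a backward path.* Let $e_{T+1}$ be the situation of agent 1 at time $T+1$ in the full run. For $t=T,\dots,0$, choose $e_t\in\Pi(e_{t+1})$ of largest range. Put $s=a(e_0)$, and define the *reach* of a situation $e$ to be $|a(e)-s|+r(e)$.

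Let $e_t'\in\Pi(e_{t+1})$ have the largest reach, and call that reach $E_t$. Set
$$\beta_0=0,\qquad\beta_{t+1}=\max\{\beta_t,3E_t\}.$$
The set $\Pi(e_{t+1})$ contains the previous situation of the same agent, so $|a(e_{t+1})-s|\le E_t$. Lemma VI.2 then gives $r(e_{t+1})\le2E_t$. Hence every $e_t$ has reach at most $\beta_t$. In particular, $\beta_{T+1}\ge N-1>\ell_{k+1}$.

*Step 2: many scales are crossed within one round.* For $1\le h\le k+1$, let $t(h)$ be the last time with $\beta_t\le\ell_h$. This is a nondecreasing sequence in $\{0,\dots,T\}$. Therefore the set
$$H=\{h\le k:\ t(h)=t(h+1)\}$$
has at least $k-T\ge k/2$ elements.

Let $h\in H$ and $t=t(h)$. The windows of $e_0,\dots,e_t$ lie in $[s-\ell_h,s+\ell_h]$. Also $\beta_{t+1}>16\ell_h$, so $E_t>5\ell_h$, while $r(e_t')\le r(e_t)\le\ell_h$. Hence the window of $e_t'$ is at distance at least
$$E_t-2r(e_t')>3\ell_h$$
from $s$.

Let $t_1<\dots<t_q$ be the values of $t(h)$ on $H$, and let $H_j=\{h\in H:t(h)=t_j\}$. Put
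$$y_j=p(e_{t_j}),\qquad y_j'=p(e_{t_j}'),\qquad y_0=x(s),\qquad y_{q+1}'=o.$$
Write $H_{\ge j}=H_j\cup\dots\cup H_q$ and $H_{\le j}=H_1\cup\dots\cup H_j$. We have shown that $y_{j-1},y_j$ are near for $(s,H_{\ge j})$, and that $y_j',y_{j+1}'$ are far for $(s,H_{\le j})$.

Consecutive points $p(e_t)$ are within distance 2, and $\|y_j-y_j'\|\le4$. By (3), $\|y_q'-o\|\le T+128k$. Consequently,
$$\sum_{j=1}^q\big(\|y_{j-1}-y_j\|+\|y_j'-y_{j+1}'\|\big)\le5T+136k\le140k.\tag{4}$$

*Step 3: summation over the scales.* For a scale in $H_j$, telescope $x(s)-o$ along $y_0,\dots,y_j,y_j',\dots,y_{q+1}'$. Adding over all scales, and omitting the argument $s$, gives
$$\langle x(s)-o,w_H\rangle=\sum_{j=1}^q\Big(\langle y_{j-1}-y_j,w_{H_{\ge j}}\rangle+\langle y_j-y_j',w_{H_j}\rangle+\langle y_j'-y_{j+1}',w_{H_{\le j}}\rangle\Big).$$

The left side is at least $8m^\alpha|H|$, by Lemma VI.1(i). By (1), the middle terms add up to at most
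$$\sum_j4(m|H_j|)^\alpha\le4m^\alpha|H|.$$
By Lemma VI.1(ii), (1) and (4), the other terms add up to at most $140k\,\Gamma d^{\alpha-1/2}$. Since $|H|\ge k/2$, we obtain
$$m^\alpha\le70\,\Gamma d^{\alpha-1/2}.$$
Now $m\ge d/(2k)$ and $\Gamma=O(\sqrt k)$, so $d\le Ck^{2\alpha+1}$. This is false when $c_0$ is small.

Thus, for every seed, $T>k/2$ with probability at least $1/2$ over the configuration. Averaging over the seed gives a configuration with $\mathbb E[T]\ge k/4$. Since $T^*\le129k^{1-\alpha}/\varepsilon$, its ratio is at least $c\varepsilon\kappa^\alpha$. ∎

**Remark VI.3.** In the ball case with $\varepsilon=1$, this configuration has $R=O(\sqrt k)$ and requires $\Omega(k)$ rounds, in dimension $O(k^2)$. Hence no control and communication law has a dimension-free bound of $o(R^2)$. This extends the quadratic lower bound of [5], in high dimension, to all laws. □

*Proof of Theorem III.2(i).* Take
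$$\tau=\lfloor1/\varepsilon\rfloor,\qquad k=\big\lfloor c_0\min\{(\log n)/\lambda,\ (d/\lambda)^{1/4}\}\big\rfloor.$$
Again we may assume $k\ge1$. Since $\log B\le4\lambda$, a small $c_0$ ensures that $N\le n$, that Lemma VI.1 applies, and that $130k\Gamma<4\sqrt m$. Assume the conclusions of that lemma.

We show by induction that all ranges at time $h\tau$ are at most $\ell_{h+1}$, for $0\le h\le k$. This is clear for $h=0$.

Consider two situations at time $(h-1)\tau$, with positions $y,y'$ and agents $a,b$ such that $|a-b|>4\ell_h$. By induction, $y$ is near and $y'$ is far for $(a,\{h\})$. Moreover, $\|y-x(a)\|\le k$ and $\|y'-o\|\le129k$. Lemma VI.1 and (1) give
$$\langle y-y',w_h(a)\rangle\ge8m^\alpha-130k\,\Gamma m^{\alpha-1/2}>4m^\alpha .$$
Hence $\|y-y'\|>4$.

Each agent moves by at most 1 during the next $\tau$ rounds. So in every run, during those rounds, the indices of neighbors differ by at most $4\ell_h$. The history of an agent at time $h\tau$ is therefore determined by which agents within index distance $4\tau\ell_h$ are present, and by their histories at time $(h-1)\tau$. Its range is at most $(4\tau+1)\ell_h\le\ell_{h+1}$, which completes the induction.

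Since $\ell_{k+1}<N-1$, we get $T\ge k\tau\ge k/(2\varepsilon)$. Averaging as before and dividing by $T^*$ gives a ratio of at least $ck^\alpha$. ∎

## VII. Conclusions

For a fixed ratio of input bound to communication range, we have determined the optimal approximation factor for minimum time rendezvous. It is sharp up to constants for the cube, and a factor $\log^*\kappa$ remains for the ball. The exact dependence on $\varepsilon$ is open, as are the problems with different norms for inputs and communication. Our laws use large messages and meeting points obtained by a probabilistic argument. It would be useful to know whether the same factors can be achieved with the small memory of the laws in [1].
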